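\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,sort&compress,numbers]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks
\def\mbb{\mathbb}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\bpi{\boldsymbol{\pi}}
\def\zb{\overline{\mathbf{z}}}
\def\xh{\widehat{\mathbf{x}}}

\begin{document}
\title{Distributed Subgradient Projection over Directed Graphs: A Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Directed-Distributed Projected Subgradient (D-DPS) method of Xi and Khan drives all agents of a strongly-connected \emph{directed} network to one minimizer of a sum of convex functions over a closed convex set. A single measure of disagreement contracts at each iteration, up to a term of the order of the step-size. With it, D-DPS satisfies the basic inequality of the centralized subgradient method, which gives both convergence and the rate $O(\frac{\ln k}{\sqrt{k}})$. Besides elementary convexity and linear algebra, the proof uses only the Perron--Frobenius theorem.
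\end{abstract}

{\small\textit{\textbf{Scope---}}The result proved here is Theorem~1 of Xin, Xi, and Khan,~\cite{XXK}, which asserts convergence when the surplus parameter, $\epsilon$, is sufficiently small. We prove it for every $\epsilon$ in an explicit interval $(0,\epsilon_0]$. This interval replaces the two smallness conditions in~\cite{XXK}, which cannot hold together (Section~\ref{s4}).}

\section{Introduction}\label{s1}
We study a network of agents that minimize a sum of convex functions over a common convex set. Every agent holds one summand and hears only from its neighbors, over links that may be one-way. We first recall the work on which this paper builds.

\textbf{Undirected Graphs:} With two-way links, the agents can average with doubly-stochastic weights. This leads to the distributed subgradient method,~\cite{NO}, and to its projected form,~\cite{NOP}. Both are analyzed by bounding the disagreement among the agents and then treating their average as an inexact centralized iterate.

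\textbf{Directed Graphs:} With one-way links, doubly-stochastic weights are generally not available to the agents. The resulting bias can be removed by push-sum,~\cite{NOl}, by rescaling the subgradients,~\cite{MA}, or by the surplus variables of Cai and Ishii,~\cite{CI}. D-DPS, due to Xi and Khan,~\cite{XK}, takes the last route. Ref.~\cite{XK} addresses the objective values, and Ref.~\cite{XXK}, the work closest to ours, addresses the iterates. The argument in~\cite{XXK} has nine lemmas. It starts from an eigenvalue perturbation theorem of~\cite{CI} for a $2n\times2n$ matrix that depends on $\epsilon$, unrolls the iteration in powers of that matrix, and estimates several double sums using monotonicity of the step-size. Pang and Hu later studied gradient-free surplus methods, with constraints,~\cite{PH1}, and without,~\cite{PH2}; both conditions on $\epsilon$ from~\cite{XXK} reappear in~\cite[Theorem~2]{PH2}.

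Our contribution is a proof made of \emph{one-step} inequalities. It needs no eigenvalue perturbation, no unrolling, and no monotonicity of the step-size, and it allows any initial state. The main observation concerns the gap between two averages of the state. The part of an agent's surplus that the projection accepts moves the first average, and the part that it rejects moves the second. To leading order, \emph{both} movements close the gap. The projection therefore does not have to be bounded as a disturbance, as it is in~\cite{XK,XXK}.

The tools are known. Taking the matrix with $\epsilon=0$ as a reference goes back to~\cite{CI}, and errors are measured along two Perron vectors as in the $\mc{AB}$/push-pull analyses,~\cite{AB,PP}. Adding a fast and a slow Lyapunov function is standard for singularly perturbed systems,~\cite{KKO}; see~\cite{CMN} for that viewpoint in distributed optimization. Writing a projection as a symmetric gain is taken from~\cite[Lemmas~5 and~6]{DKJ}. The expansion of the squared distance in Lemma~\ref{lem_basic} and the final subsequence argument follow~\cite{NOP,XK,XXK}.

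\textbf{Notation:} We write $\mb{1}$ for the all-ones vector in $\mbb{R}^n$, $I$ for an identity matrix, and $\preceq$ for the semidefinite order. The Euclidean norm and its operator norm are both $\|\cdot\|$, and $\mc{P}_{\mc{X}}$ is the Euclidean projection onto $\mc{X}$. For an array $\mb{z}$ with rows $\mb{z}_i\in\mbb{R}^p$, let $\|\mb{z}\|_\Sigma=\sum_i\|\mb{z}_i\|$. Then $\|N\mb{z}\|_\Sigma\leq\|N\|_1\|\mb{z}\|_\Sigma$, where $\|N\|_1$ is the largest absolute column sum of the matrix $N$. Sums over $i$ or $j$ run from $1$ to $n$ from now on.

\section{Problem Formulation and Algorithm}\label{s2}
The agents, $\mc{V}=\{1,\ldots,n\}$, are the nodes of a directed graph, $\mc{G}$, and each agent counts as its own neighbor. They solve
\begin{equation*}
\mbox{P1}:\quad\min_{\mb{x}\in\mc{X}}\ f(\mb{x})=\sum_if_i(\mb{x}),
\end{equation*}
where $\mc{X}\subseteq\mbb{R}^p$ is closed and convex. The assumptions are those of~\cite{XXK}.
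\begin{assump}\label{asp1}
$\mc{G}$ is strongly-connected.
\end{assump}
\begin{assump}\label{asp2}
Every $f_i:\mbb{R}^p\to\mbb{R}$ is convex, with subgradients of norm at most $L$. In particular, $f_i$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{asp3}
P1 has a solution. We write $\mc{X}^*$ for the set of solutions and $f^*$ for the optimal value.
\end{assump}

\subsection{Algorithm: D-DPS}
Let $A=\{a_{ij}\}$ be row-stochastic and $B=\{b_{ij}\}$ column-stochastic, with $a_{ij}$ and $b_{ij}$ positive exactly when $j$ can send to $i$. Agent $i$ keeps an estimate, $\mb{x}_i^k$, and a surplus, $\mb{y}_i^k$, with arbitrary initial values in $\mbb{R}^p$. For $k\geq0$,
\begin{subequations}\label{alg}
\begin{align}
\mb{x}_i^{k+1}&=\mc{P}_{\mc{X}}\Big[\sum_ja_{ij}\mb{x}_j^k+\epsilon\mb{y}_i^k-\alpha_k\nabla\mb{f}_i^k\Big],\\
\mb{y}_i^{k+1}&=\mb{x}_i^k-\sum_ja_{ij}\mb{x}_j^k+\sum_jb_{ij}\mb{y}_j^k-\epsilon\mb{y}_i^k.
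\end{align}
\end{subequations}
Here $\nabla\mb{f}_i^k$ is a subgradient of $f_i$ at $\mb{x}_i^k$, $\alpha_k\geq0$ is the step-size, and $\epsilon>0$ is fixed. Note that $\mb{x}_i^k\in\mc{X}$ for $k\geq1$.

\subsection{Preliminaries}
Both $A$ and $B$ are primitive. By the Perron--Frobenius theorem,~\cite[Ch.~8]{HJ}, there are positive vectors, $\bpi$ and $\mb{v}$, each with entries summing to one, such that $\bpi^\top A=\bpi^\top$, $B\mb{v}=\mb{v}$, and the matrices $A-\mb{1}\bpi^\top$ and $B-\mb{v}\mb{1}^\top$ have spectral radius below one.

Let $\mb{z}$ be the array with rows $\mb{x}_1,\ldots,\mb{x}_n,\mb{y}_1,\ldots,\mb{y}_n$. Its two averages and their \emph{gap} are
\begin{equation*}
\xh=\sum_i\pi_i\mb{x}_i,\quad\zb=\frac1n\sum_i(\mb{x}_i+\mb{y}_i),\quad\mb{s}=n(\zb-\xh).
\end{equation*}
Define two matrices, neither of which involves $\epsilon$:
\begin{equation*}
M_0=\begin{bmatrix}A&0\\I-A&B\end{bmatrix},\quad
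\Pi=\begin{bmatrix}\mb{1}\bpi^\top&0\\\mb{v}(\mb{1}-n\bpi)^\top&\mb{v}\mb{1}^\top\end{bmatrix}.
\end{equation*}
Multiplying $\mb{z}$ by $\Pi$ replaces each $\mb{x}_i$ by $\xh$ and each $\mb{y}_i$ by $v_i\mb{s}$. Both matrices leave $\xh$ and $\zb$ unchanged, while $A\mb{1}=\mb{1}$ and $B\mb{v}=\mb{v}$. Hence
\begin{equation}\label{proj}
\Pi M_0=\Pi^2=M_0\Pi=\Pi,
\end{equation}
and so $M_0^t-\Pi=(M_0-\Pi)^t$ for $t\geq1$. These powers decay geometrically, because $M_0-\Pi$ is block triangular with diagonal blocks $A-\mb{1}\bpi^\top$ and $B-\mb{v}\mb{1}^\top$. The constants
\begin{equation*}
\kappa=1+\sum_{t=0}^\infty\|M_0^t-\Pi\|_1,\qquad\mu=\sum_iv_i\min\{1,n\pi_i\}
\end{equation*}
thus satisfy $1\leq\kappa<\infty$ and $0<\mu\leq1$, and they depend only on $A$ and $B$. Our condition on $\epsilon$ is
\begin{equation}\label{eps}
0<\epsilon\leq\epsilon_0:=\frac{\mu}{6n\kappa}.
\end{equation}

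\section{Convergence Analysis}\label{s3}
Throughout this section, Assumptions~\ref{asp1} and~\ref{asp2} and Eq.~\eqref{eps} hold, and $k\geq1$. The three lemmas are valid for any non-negative step-sizes. The move that agent $i$ attempts, and the move that it makes, are
\begin{equation*}
\mb{h}_i^k=\epsilon\mb{y}_i^k-\alpha_k\nabla\mb{f}_i^k,\qquad\mb{u}_i^k=\mb{x}_i^{k+1}-\sum_ja_{ij}\mb{x}_j^k.
\end{equation*}
After stacking rows, Eq.~\eqref{alg} is a perturbation of $M_0$:
\begin{equation}\label{compact}
\mb{z}^{k+1}=M_0\mb{z}^k+\begin{bmatrix}\mb{u}^k\\-\epsilon\mb{y}^k\end{bmatrix}.
\end{equation}
Since $M_0$ preserves the two averages,
\begin{equation}\label{avg}
\begin{aligned}
\xh^{k+1}&=\xh^k+\sum_i\pi_i\mb{u}_i^k,\\
\zb^{k+1}&=\zb^k-\frac1n\sum_i(\epsilon\mb{y}_i^k-\mb{u}_i^k).
\end{aligned}
\end{equation}
We describe $\mb{u}_i^k$ first, then show that the disagreement contracts, and finally turn to optimality.

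\subsection{Perturbation Bounds}
\begin{lem}\label{lem_gain}
For every $i\in\mc{V}$,
\begin{equation}\label{vi}
\langle\mb{h}_i^k-\mb{u}_i^k,\ \mb{x}_i^{k+1}-\mb{x}\rangle\geq0,\qquad\forall\mb{x}\in\mc{X},
\end{equation}
and $\mb{u}_i^k=Q_i^k\mb{h}_i^k$ for a symmetric matrix with $0\preceq Q_i^k\preceq I$. In particular, $\mb{u}_i^k$ and $\mb{h}_i^k-\mb{u}_i^k$ have norm at most $\epsilon\|\mb{y}_i^k\|+L\alpha_k$.
\end{lem}
\begin{proof}
Eq.~\eqref{vi} is the optimality condition of the projection. Drop the indices of $\mb{h}$, $\mb{u}$, and $Q$. The choice $\mb{x}=\sum_ja_{ij}\mb{x}_j^k\in\mc{X}$ gives $\|\mb{u}\|^2\leq\langle\mb{h},\mb{u}\rangle$. Take $Q=\mb{u}\mb{u}^\top/\langle\mb{h},\mb{u}\rangle$ if $\mb{u}\neq\mb{0}$, and $Q=0$ otherwise.
\end{proof}

\subsection{Consensus in Estimates}
The error that mixing by $M_0$ removes is
\begin{equation*}
e_k=\|(I-\Pi)\mb{z}^k\|_\Sigma=\sum_i\big(\|\mb{x}_i^k-\xh^k\|+\|\mb{y}_i^k-v_i\mb{s}^k\|\big).
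\end{equation*}
We accumulate this error along the orbit of $M_0$ and add the gap:
\begin{equation*}
E_k=\sum_{t=0}^\infty\|(M_0^t-\Pi)\mb{z}^k\|_\Sigma,\qquad V_k=E_k+\frac{3\kappa}{\mu}\|\mb{s}^k\|.
\end{equation*}
Eq.~\eqref{proj} gives $M_0^t-\Pi=(M_0^t-\Pi)(I-\Pi)$, so $e_k\leq E_k\leq\kappa e_k$. As $V_k\geq e_k+\|\mb{s}^k\|$, we have, for all $i,j\in\mc{V}$,
\begin{equation}\label{dom}
\max\big\{\|\mb{x}_i^k-\mb{x}_j^k\|,\ \|\mb{x}_i^k-\zb^k\|,\ \|\mb{y}_i^k\|\big\}\leq V_k.
\end{equation}

\begin{lem}\label{lem_contr}
With $\delta=\epsilon\mu/3\in(0,1)$ and $D=7n\kappa L/\mu$,
\begin{equation*}
V_{k+1}\leq(1-\delta)V_k+D\alpha_k.
\end{equation*}
\end{lem}
\begin{proof}
By Eq.~\eqref{proj}, replacing $\mb{z}^k$ by $M_0\mb{z}^k$ deletes the first term, $e_k$, of the series $E_k$. By Lemma~\ref{lem_gain}, the last term of Eq.~\eqref{compact} has $\Sigma$-norm at most $2\epsilon\sum_i\|\mb{y}_i^k\|+nL\alpha_k$, and $\sum_i\|\mb{y}_i^k\|\leq e_k+\|\mb{s}^k\|$. Therefore
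\begin{equation}\label{fast}
E_{k+1}\leq E_k-e_k+2\kappa\epsilon\big(e_k+\|\mb{s}^k\|\big)+n\kappa L\alpha_k.
\end{equation}

For the gap, put $H_i=(I-Q_i^k)+n\pi_iQ_i^k$ and $H=\sum_iv_iH_i$. Whatever the projection does, the eigenvalues of $H_i$ lie between $1$ and $n\pi_i$. Hence $\|H_i\|\leq n$ and $\mu I\preceq H\preceq nI$, and since $n\epsilon\leq1$, we get $\|I-\epsilon H\|\leq1-\epsilon\mu$. Inserting $\mb{u}_i^k=Q_i^k\mb{h}_i^k$ in Eq.~\eqref{avg} yields
\begin{equation*}
\mb{s}^{k+1}=\mb{s}^k-\epsilon\sum_iH_i\mb{y}_i^k+\alpha_k\sum_i(n\pi_i-1)Q_i^k\nabla\mb{f}_i^k.
\end{equation*}
The first two terms equal $(I-\epsilon H)\mb{s}^k-\epsilon\sum_iH_i(\mb{y}_i^k-v_i\mb{s}^k)$, and $\sum_i|n\pi_i-1|\leq2n$. Thus
\begin{equation}\label{slow}
\|\mb{s}^{k+1}\|\leq(1-\epsilon\mu)\|\mb{s}^k\|+n\epsilon e_k+2nL\alpha_k.
\end{equation}

Add $3\kappa/\mu$ times Eq.~\eqref{slow} to Eq.~\eqref{fast}. Since Eq.~\eqref{eps} gives $2\kappa\epsilon+3n\kappa\epsilon/\mu\leq\frac13+\frac12$, the result is
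\begin{equation*}
V_{k+1}\leq V_k-\tfrac16e_k-\kappa\epsilon\|\mb{s}^k\|+D\alpha_k.
\end{equation*}
The claim follows, as $\delta V_k\leq\delta\kappa e_k+\kappa\epsilon\|\mb{s}^k\|$ and $\delta\kappa\leq\frac16$.
\end{proof}

\subsection{Optimality}
We now add a multiple of $V_k^2$ to the usual squared distance.
\begin{lem}\label{lem_basic}
Fix $\mb{x}\in\mc{X}$ and $j\in\mc{V}$. Let $W_k=\|\zb^k-\mb{x}\|^2+\frac{21}{\delta}V_k^2$ and $C=20L^2+21D^2/\delta^2$. Then
\begin{equation}\label{basic}
W_{k+1}\leq W_k-V_k^2-\frac{2\alpha_k}{n}\big(f(\mb{x}_j^k)-f(\mb{x})\big)+C\alpha_k^2.
\end{equation}
\end{lem}
\begin{proof}
Let $\rho=V_k+L\alpha_k$ and $\mb{r}_i=\mb{h}_i^k-\mb{u}_i^k$. By Lemma~\ref{lem_gain} and Eq.~\eqref{dom}, $\|\mb{r}_i\|\leq\rho$ and $\|\mb{x}_i^{k+1}-\zb^k\|\leq V_k+\|\mb{u}_i^k\|\leq2\rho$. Eq.~\eqref{avg} reads
\begin{equation*}
\zb^{k+1}=\zb^k-\frac1n\sum_i\big(\mb{r}_i+\alpha_k\nabla\mb{f}_i^k\big),
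\end{equation*}
a step of length at most $2\rho$. By Eq.~\eqref{vi},
\begin{equation*}
\langle\mb{r}_i,\zb^k-\mb{x}\rangle\geq\langle\mb{r}_i,\zb^k-\mb{x}_i^{k+1}\rangle\geq-2\rho^2.
\end{equation*}
By Assumption~\ref{asp2} and Eq.~\eqref{dom},
\begin{align*}
\langle\nabla\mb{f}_i^k,\zb^k-\mb{x}\rangle&\geq f_i(\mb{x}_i^k)-f_i(\mb{x})-LV_k\\
&\geq f_i(\mb{x}_j^k)-f_i(\mb{x})-2LV_k.
\end{align*}
Expanding the square and using $2L\alpha_kV_k\leq\rho^2$, we find
\begin{align*}
\|\zb^{k+1}-\mb{x}\|^2\leq{}&\|\zb^k-\mb{x}\|^2+10\rho^2\\
&-\frac{2\alpha_k}{n}\big(f(\mb{x}_j^k)-f(\mb{x})\big),
\end{align*}
where $10\rho^2\leq20V_k^2+20L^2\alpha_k^2$. Lemma~\ref{lem_contr} and convexity of the square give $V_{k+1}^2\leq(1-\delta)V_k^2+D^2\alpha_k^2/\delta$. Adding $21/\delta$ times this inequality proves Eq.~\eqref{basic}.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions~\ref{asp1}--\ref{asp3} hold, let $0<\epsilon\leq\epsilon_0$, and let $\alpha_k\geq0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. For any initial state, there is an $\mb{x}^*\in\mc{X}^*$ such that the iterates of Eq.~\eqref{alg} satisfy
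\begin{equation*}
\lim_{k\to\infty}\mb{x}_i^k=\mb{x}^*,\qquad\lim_{k\to\infty}\mb{y}_i^k=\mb{0},\qquad\forall i\in\mc{V}.
\end{equation*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_basic} with $j=1$ and any $\mb{x}\in\mc{X}^*$. Since $\mb{x}_1^k$ is feasible, $f(\mb{x}_1^k)\geq f^*$. The non-negative sequence $W_k+C\sum_{t\geq k}\alpha_t^2$ is therefore non-increasing, so $W_k$ converges. Summing Eq.~\eqref{basic} gives
\begin{equation*}
\sum_{k\geq1}V_k^2<\infty,\qquad\sum_{k\geq1}\alpha_k\big(f(\mb{x}_1^k)-f^*\big)<\infty.
\end{equation*}
The first bound shows that $V_k\to0$. Hence $\|\zb^k-\mb{x}\|$ converges, and by Eq.~\eqref{dom} so does $\|\mb{x}_1^k-\mb{x}\|$, for every $\mb{x}\in\mc{X}^*$. In particular, $\{\mb{x}_1^k\}$ is bounded.

The second bound and $\sum_k\alpha_k=\infty$ show that $f(\mb{x}_1^k)\to f^*$ along a subsequence. As $\mc{X}$ is closed and $f$ is continuous, a further subsequence converges to some $\mb{x}^*\in\mc{X}^*$. The convergent sequence $\|\mb{x}_1^k-\mb{x}^*\|$ must then have limit zero. Eq.~\eqref{dom} and $V_k\to0$ give the remaining limits.
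\end{proof}

\subsection{Convergence Rate}
Take $\mb{x}\in\mc{X}^*$ and sum Eq.~\eqref{basic} over $1\leq k\leq K$. For every agent $j$,
\begin{equation*}
\min_{1\leq k\leq K}f(\mb{x}_j^k)-f^*\leq\frac n2\cdot\frac{W_1+C\sum_{k=1}^K\alpha_k^2}{\sum_{k=1}^K\alpha_k},
\end{equation*}
provided that the denominator is positive. Square-summability is not needed here. For $\alpha_k=1/\sqrt{k}$, $k\geq1$, the right-hand side is at most
\begin{equation*}
\frac{n\big(W_1+C(1+\ln K)\big)}{2\sqrt{K}}=O\Big(\frac{\ln K}{\sqrt{K}}\Big).
\end{equation*}
Ref.~\cite{XXK} states the rate at $\zb^k$, which need not be feasible. That form holds as well, with $C+L^2$ in place of $C$: in Eq.~\eqref{basic}, use $f(\zb^k)\leq f(\mb{x}_j^k)+nLV_k$ and $2L\alpha_kV_k\leq V_k^2+L^2\alpha_k^2$.

\section{The Range of $\epsilon$}\label{s4}
This section is not used in the proof. It compares Eq.~\eqref{eps} with the conditions in~\cite{XK,XXK}. Those papers work with
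\begin{equation*}
M=\begin{bmatrix}A&\epsilon I\\I-A&B-\epsilon I\end{bmatrix},\quad
M^\infty=\frac1n\begin{bmatrix}\mb{1}\mb{1}^\top&\mb{1}\mb{1}^\top\\0&0\end{bmatrix},
\end{equation*}
and with constants $\Gamma>0$ and $\gamma\in(0,1)$ for which $\|M^k-M^\infty\|_\infty\leq\Gamma\gamma^k$. Their Lemmas~1 and~4 require, respectively,
\begin{equation}\label{old}
0<\epsilon<\Upsilon:=\Big(\frac{1-|\lambda_3|}{20+8n}\Big)^n,\qquad\epsilon\leq\frac{1-\gamma}{2n\Gamma\gamma},
\end{equation}
where $\lambda_3$ is the eigenvalue of $M_0$ of third largest modulus. The second condition is justified there by taking $\epsilon$ small. However, $\Gamma$ and $\gamma$ depend on $\epsilon$, and shrinking $\epsilon$ does not help.

\begin{prop}\label{prop}
Let Assumption~\ref{asp1} hold, let $\epsilon>0$, and suppose that all entries of $M^k-M^\infty$ have modulus at most $\Gamma\gamma^k$ for $k\geq1$. Then the second condition in Eq.~\eqref{old} forces $\epsilon\geq\frac12$, and so contradicts the first.
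\end{prop}
\begin{proof}
Let $(\boldsymbol{\xi}^k;\boldsymbol{\eta}^k)=M^k(\mb{0};\mb{1})\in\mbb{R}^{2n}$. Then $\boldsymbol{\xi}^k\to\mb{1}$, and $|\eta_i^k|\leq n\Gamma\gamma^k$ for $k\geq1$. Summing the identity $\bpi^\top\boldsymbol{\xi}^{k+1}-\bpi^\top\boldsymbol{\xi}^k=\epsilon\bpi^\top\boldsymbol{\eta}^k$ gives
\begin{equation*}
1=\epsilon\sum_{k=0}^\infty\bpi^\top\boldsymbol{\eta}^k\leq\epsilon+\frac{n\epsilon\Gamma\gamma}{1-\gamma}\leq\epsilon+\frac12.
\end{equation*}
On the other hand, $\Upsilon\leq\frac1{28}$.
\end{proof}

Replacing Eq.~\eqref{old} by Eq.~\eqref{eps} thus loses no case of~\cite[Theorem~1]{XXK}. Theorem~\ref{thm} proves what is asserted there, namely convergence for all sufficiently small $\epsilon$, with a threshold that depends on the weights alone. Neither~\cite{XXK} nor this paper claims convergence under the first condition in Eq.~\eqref{old} by itself.

\section{Conclusions}\label{s5}
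The convergence of D-DPS follows from one contraction, Lemma~\ref{lem_contr}, and the classical subgradient argument. The contraction holds because the surplus closes the gap between the two averages whether the projection accepts it or rejects it. The proof covers arbitrary initial states and non-monotone step-sizes, and it gives the rate $O(\frac{\ln k}{\sqrt{k}})$ at the feasible iterates of each agent. We have not tried to optimize the threshold $\epsilon_0$.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{XXK}
R.~Xin, C.~Xi, and U.~A. Khan, ``Distributed subgradient projection algorithm over directed graphs: Alternate proof,'' arXiv:1706.07707, 2017.

\bibitem{NO}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~1, pp.~48--61, 2009.

\bibitem{NOP}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~4, pp.~922--938, 2010.

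\bibitem{NOl}
A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~60, no.~3, pp.~601--615, 2015.

\bibitem{MA}
V.~S. Mai and E.~H. Abed, ``Distributed optimization over directed graphs with row stochasticity and constraint regularity,'' arXiv:1806.07081, 2018.

\bibitem{CI}
K.~Cai and H.~Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol.~48, no.~11, pp.~2750--2761, 2012.

\bibitem{XK}
C.~Xi and U.~A. Khan, ``Distributed subgradient projection algorithm over directed graphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8, pp.~3986--3992, 2017; arXiv:1602.00653.

\bibitem{PH1}
Y.~Pang and G.~Hu, ``Gradient-free distributed optimization with exact convergence,'' arXiv:2004.05963, 2020.

\bibitem{PH2}
Y.~Pang and G.~Hu, ``A gradient-free distributed optimization method for convex sum of non-convex cost functions,'' arXiv:2104.10971, 2021.

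\bibitem{AB}
R.~Xin and U.~A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Systems Letters}, vol.~2, no.~3, pp.~315--320, 2018.

\bibitem{PP}
S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~1, pp.~1--16, 2021.

\bibitem{KKO}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}, Academic Press, 1986.

\bibitem{CMN}
G.~Carnevale, N.~Mimmo, and G.~Notarstefano, ``A unifying system theory framework for distributed optimization and games,'' arXiv:2401.12623, 2024.

\bibitem{DKJ}
N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c, ``A second order primal-dual method for nonsmooth convex composite optimization,'' arXiv:1709.01610, 2017.

\bibitem{HJ}
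R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\end{thebibliography}
}
\end{document}
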